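# The Price of Misspecification in Online Reinforcement Learning with Linearly-Realizable Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning when the state-action value function of every policy is within $\eta$ of a linear function of $d$ known features. We ask how close to optimal a learner can get with $A$ actions, horizon $H$ and $N$ episodes, and we answer up to a constant factor in the error and a polynomial in $N$. With polynomially many episodes and no simulator, our algorithm has suboptimality $O(\sqrt d H\eta)$. The previous online guarantee for stochastic transitions scaled as $\mathrm{poly}(d,H)\sqrt\eta$. For budgets between polynomial and $A^{\Theta(H)}$, the optimal error is $H\eta\,(1+\sqrt d\log A/\log^{3/2}N)$, capped at $H$, up to a factor $O(\sqrt{\log d})$. With two actions and a long horizon, $\exp(\widetilde\Theta(d^{1/3}))$ episodes are therefore necessary and sufficient to remove the factor $\sqrt d$. The lower bound holds with a generative model, so a simulator gives at most a polynomial advantage along the whole curve. The algorithm is not computationally efficient.

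## 1 Introduction

A Markov Decision Process (MDP) is linearly $Q^\pi$-realizable if one known feature map represents the state-action values of all policies. Weisz et al. (2023) proved that such MDPs can be learned from polynomially many online episodes. Mhammedi (2024) made this oracle-efficient, at the cost of a polynomial dependence on the number of actions $A$.

Features are rarely exact, and both papers also consider a uniform approximation error $\eta$. Mhammedi remarks that his results extend to this case but gives no bound. The analysis of Weisz et al. leaves an error floor of order $\mathrm{poly}(d,H)\sqrt\eta$. With a simulator, the floor for polynomial budgets is about $\sqrt dH\eta$. This comparison treats the budget as either polynomial or infeasible. Once a dependence on $A$ is accepted, as in Mhammedi's paper, a finer question arises:

> *With $A$ actions and $N$ episodes, how much of the misspecification must appear in the learned policy, and does the answer depend on having a simulator?*

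**Contributions.** We give an online algorithm, `Relay`, and a matching lower bound.

1. With $\mathrm{poly}(A,d,H,1/\varepsilon)$ episodes, `Relay` has suboptimality $O(\sqrt dH\eta+\varepsilon)$, with no logarithmic factors.
2. Larger budgets reduce the error at the optimal rate. For two actions, suboptimality $\rho H\eta$ costs $\exp(\widetilde\Theta(\min\{H,(d/\rho^2)^{1/3}\}))$ episodes, up to polynomial factors. To our knowledge, this upper bound is new even with a generative model.
3. For $N\ge dHA/\eta$, the minimax error of $NH$ simulator queries is attained online, within a constant factor, with $N^{O(1)}$ episodes.

**Related works.** Du et al. (2020) showed that misspecification can be amplified by about $\sqrt d$ unless the budget is exponential. Our lower bound places short copies of their tree instance in series. Lattimore et al. (2020) studied the trade-off between queries and amplification in bandits, and gave a planning guarantee under a generative model. With a local simulator, Yin et al. (2022) and Weisz et al. (2022) obtain error $\widetilde O(\sqrt dH\eta)$ in discounted MDPs with effective horizon $H$. The latter paper also shows that this order is essentially optimal for polynomial budgets.

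In the online setting, the closest result is that of Weisz et al. (2023), whose sample complexity does not depend on $A$. Dong et al. (2019) obtain error $O(H\eta)$ for state aggregation, and Ke et al. (2026) give an efficient algorithm for deterministic dynamics. Tkachuk et al. (2024) and Zheng (2026) study the offline problem, where exploration is not needed.

Our analysis borrows two devices from Mhammedi (2024): comparing with a policy that departs from the optimal one on selected states, and recovering linearity one layer earlier. Both descend from the admissible-realizability lemma of Weisz et al. (2023). We also use elimination by average Bellman error (Jiang et al., 2017), importance weighting of action sequences (Kearns et al., 1999), prices as in auction algorithms (Bertsekas, 1988), and a leave-one-out argument familiar from the star number (Hanneke and Yang, 2015).

**Paper organization.** Section 2 gives the setting and Section 3 states the results. Section 4 describes the algorithm, Section 5 outlines its analysis, and Section 6 discusses limitations. The appendix contains the complete proofs.

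## 2 Setup and Preliminaries

### 2.1 Online Reinforcement Learning in Approximately Realizable MDPs

The MDP has a countable state space split into layers $\mathcal X_1,\dots,\mathcal X_H$, an action set $\mathcal A$ of size $A\ge2$, and rewards in $[0,1]$. An episode is a trajectory $(x_1,a_1,r_1,\dots,x_H,a_H,r_H)$, with $x_1$ drawn from a fixed distribution. All value functions vanish at the terminal state $x_{H+1}$.

We write $J(\pi)$ for the expected return of a policy, which may use memory and randomization. A Markov policy $\pi$ has value functions $Q^\pi$ and $V^\pi$. Those of an optimal policy $\pi^\star$ are $Q^\star$ and $V^\star$.

**Assumption 2.1.** The learner knows $\eta\ge0$, $B\ge1$ and a map $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$, with $d\ge2$ and $\|\phi\|_2\le1$. For every randomized Markov policy $\pi$ and every layer $h$, there is $\theta_h^\pi$ with $\|\theta_h^\pi\|_2\le B$ such that
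$$|Q^\pi(x,a)-\phi(x,a)^\top\theta_h^\pi|\le\eta\qquad\text{for all }(x,a)\in\mathcal X_h\times\mathcal A.$$

**Minimax errors.** An online learner can only run episodes from the initial distribution. A learner with a generative model can sample a reward and a next state at any pair $(x,a)$.

Fix $d,H,A,\eta$ and $B=dH$. Let $\mathcal E_{\rm on}(N)$ be the infimum, over online learners using at most $N$ episodes, of the worst-case value of $J(\pi^\star)-\mathbb E[J(\widehat\pi)]$, where $\widehat\pi$ is the output. The worst case is over MDPs and feature maps satisfying Assumption 2.1. Define $\mathcal E_{\rm gen}(N)$ in the same way for $NH$ generative queries. Then $\mathcal E_{\rm gen}(N)\le\mathcal E_{\rm on}(N)$.

### 2.2 The Extrapolation Constant

The dimension enters our error bounds through one quantity.

**Definition 2.1.** For $n\ge2d$, let $\Lambda(d,n)$ be the largest $\Lambda\ge1$ such that some real $n\times n$ matrix of rank at most $d$ has unit diagonal and off-diagonal entries in $[-1/\Lambda,1/\Lambda]$.

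The following estimates are standard, and the upper one is due to Alon (2009).

**Lemma 2.1.** For $n\ge2d$,
$$\frac{d}{4\ln n}\le\Lambda(d,n)^2\le\min\Big\{2d,\ 2e\Big(1+\frac{4d\ln d}{\ln n}\Big)\Big\}.$$

Write $\mathrm{aconv}(S)$ for the convex hull of $S\cup(-S)$. The next lemma says that $\Lambda(d,n)$ bounds the cost of extrapolating from a sample to a new point.

**Lemma 2.2.** Let $z,z_1,\dots,z_m$ be i.i.d. vectors in $\mathbb R^d$, and let $n\ge2d$. Then
$$\mathbb P\big[z\notin\Lambda(d,n)\cdot\mathrm{aconv}\{z_1,\dots,z_m\}\big]\le n/m.$$

## 3 Main Result: Guarantee of `Relay` and Its Optimality

Throughout, $c$ and $c'$ are absolute constants.

**Theorem 3.1.** Suppose that Assumption 2.1 holds. Let $L\ge1$ and $n\ge2d$ be integers, and let $\varepsilon,\delta\in(0,1)$. Then `Relay` uses at most
$$\big(A^L\,n\,H\,\varepsilon^{-1}\ln(4B/\delta)\big)^{c}$$
online episodes. It returns a deterministic Markov policy $\widehat\pi$ such that, with probability at least $1-\delta$,
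$$J(\pi^\star)-J(\widehat\pi)\le5H\eta+6\,\Lambda(d,n)\Big\lfloor\frac{H-1}{L}\Big\rfloor\eta+3\varepsilon.\tag{1}$$

**Polynomial budgets.** With $L=1$ and $n=2d$, the number of episodes is polynomial and the error is at most $(5+6\sqrt{2d})H\eta+3\varepsilon$.

**Larger budgets.** Both ways of spending additional episodes, increasing $L$ and increasing $n$, are needed to reach the optimum.

**Theorem 3.2.** Let $\eta\in(0,1)$ and let $N\ge dHA/\eta$ be an integer. Set $L=\lceil\log_A(4NH)\rceil$ and
$$\Gamma(N)=\min\Big\{H,\ H\eta+\Lambda(d,A^L+1)\Big\lfloor\frac H{2L}\Big\rfloor\eta\Big\}.$$
Then
$$\mathcal E_{\rm gen}(N)\ge\Gamma(N)/16\qquad\text{and}\qquad\mathcal E_{\rm on}(N^{c'})\le9\,\Gamma(N).$$
In particular, $\mathcal E_{\rm on}(N^{c'})\le144\,\mathcal E_{\rm gen}(N)$.

Here $N\le A^L\le N^3$. When $2L\le H$, Lemma 2.1 therefore gives, up to absolute constants,
$$\min\Big\{H,\ H\eta\Big(1+\frac{\sqrt d\,\log A}{\log^{3/2}N}\Big)\Big\}\ \lesssim\ \Gamma(N)\ \lesssim\ \min\Big\{H,\ H\eta\Big(1+\frac{\sqrt{d\log d}\,\log A}{\log^{3/2}N}\Big)\Big\}.\tag{2}$$
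When $2L>H$, we have $\Gamma(N)=H\eta$. The gap in (2) comes only from the estimates in Lemma 2.1.

**Two actions.** Let $A=2$. Suppose that $\rho$ exceeds a large absolute constant and that $\rho\eta<1/16$. Solving (2) for $N$ shows that the smallest budget giving error $\rho H\eta$ satisfies
$$\min\big\{H,(d/\rho^2)^{1/3}\big\}\ \lesssim\ \log N\ \lesssim\ \min\big\{H,(d\log d/\rho^2)^{1/3}\big\},$$
up to additive terms $O(\log(dH/\eta))$. This holds in both access models.

## 4 Algorithm, Intuition, and Challenges

### 4.1 High-Level Algorithm Description

Write $\Lambda=\Lambda(d,n)$. The parameters $\xi,K,n_{\rm anc},\beta,C,\gamma,T,\zeta$ are set in Appendix A. We put $\bar\eta=\eta+\xi$.

**Hypotheses.** Fix a $\xi$-net of the radius-$B$ ball, of size at most $(3B/\xi)^d$. A hypothesis $f$ chooses one net point $\theta_h$ for each layer. Its prediction $f(x,a)$ on layer $h$ is $\phi(x,a)^\top\theta_h$, clipped to $[0,H]$. Let $\mathcal F$ be the set of hypotheses, let $V_f(x)=\max_af(x,a)$, and let $\pi_f$ be greedy for $f$. Fix $f^\star\in\mathcal F$ with $\|f^\star-Q^\star\|_\infty\le\bar\eta$.

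> **Algorithm 1: `Relay`**
>
> 1. Run $\lceil\ln(2/\delta)\rceil$ independent *trials*. In each, set $\mathcal V\leftarrow\mathcal F$ and compute empirical estimates $\widehat v(f)$ of $v(f)=\mathbb E[V_f(x_1)]$, to accuracy $\xi$. Then repeat the following for $K$ *rounds*, stopping early if $\mathcal V$ becomes empty.
>    - (a) Let the *pool* $\mathcal P$ consist of the $f\in\mathcal V$ that maximize $\lfloor\widehat v(f)/\xi\rfloor$.
>    - (b) Call `SetPrices` for $h=2,\dots,H$. Store the resulting relay policy $\pi$.
>    - (c) Run $n_{\rm anc}$ episodes of $\pi$, and call their state-action pairs *anchors*. Let $\mathcal K_h=\Lambda\cdot\mathrm{aconv}\{\phi(z):z\text{ is an anchor at layer }h\}$.
>    - (d) Use `Probe` to estimate the deficit $Y(f)$ and the popularity $\mathrm{pop}(f)$ for every $f\in\mathcal P$.
>    - (e) Delete from $\mathcal V$ each $f\in\mathcal P$ with $\widehat Y(f)>\varepsilon/8$ and $\widehat{\mathrm{pop}}(f)\le\beta$.
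> 2. Evaluate all stored policies to accuracy $\varepsilon/2$, and let $\bar\pi$ have the largest estimate.
> 3. Return `Distill`$(\bar\pi)$.

#### 4.1.1 The relay policy

A *price vector* is a map $\alpha:\mathcal P\to\mathbb R$. At a state $x$, sort the pool by decreasing score $V_f(x)-\alpha(f)$, breaking ties in a fixed order. With ranks starting at 1, define
$$\tau_\alpha(f\mid x)=\min\big\{1,\ \max\{0,\ |\mathcal P|/C+1-\mathrm{rank}(f)\}\big\}.$$
This is the indicator of the top $1/C$ fraction of the pool, with a fractional weight at the boundary. It satisfies
$$\sum_{f\in\mathcal P}\tau_\alpha(f\mid x)=|\mathcal P|/C,\tag{3}$$
$$\tau_\alpha(f\mid x)<1\ \text{ and }\ \tau_\alpha(g\mid x)>0\quad\Longrightarrow\quad V_g(x)-\alpha(g)\ge V_f(x)-\alpha(f).\tag{4}$$

A relay policy is specified by a list of price vectors for each layer $h\ge2$. It carries a *label* $f_h\in\mathcal P$, and $f_1$ is drawn uniformly. On reaching $x_h$ with $h\ge2$, it picks $\alpha$ uniformly from the list for layer $h$ and keeps its label with probability $\tau_\alpha(f_{h-1}\mid x_h)$. Otherwise it *redraws*, choosing $f_h=g$ with probability $C\tau_\alpha(g\mid x_h)/|\mathcal P|$. A redraw may return the same label.

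Let $j_h\le h$ be the layer of the latest draw, and call $\ell_h=h-j_h+1$ the *age*. If $\ell_h\le L$, the policy plays $\pi_{f_h}(x_h)$. Otherwise it plays a uniformly random action. We write $\bar\tau_h$ for the average of $\tau_\alpha$ over the list for layer $h$.

#### 4.1.2 `SetPrices`

Let $m_h(f)=|\mathcal P|\cdot\mathbb P[f_h=f]$ be the density of the label. Suppose that the lists before layer $h$ are fixed. Let $m_h^\alpha$ be the density obtained by using the single price vector $\alpha$ at layer $h$.

`SetPrices` starts from $\alpha_1=0$ and iterates
$$\alpha_{t+1}=\alpha_t+\gamma\,(\widehat m_h^{\alpha_t}-\widehat m_{h-1}),$$
with estimates supplied by `Probe`. It returns the list $\alpha_1,\dots,\alpha_T$. Thus a label becomes more expensive when it gains probability.

#### 4.1.3 Deficit and popularity

The *drop* at step $h$ is
$$\Delta_h=V_{f_h}(x_h)-r_h-V_{f_h}(x_{h+1}).$$
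Step $h$ is a *checkpoint* if $h<H$ and $L$ divides $\ell_h$. The *allowance* at step $h$ is
$$b_h=2\bar\eta\,\mathbb I\{\ell_h\le L\}+\mathbb I\{h\text{ is a checkpoint}\}\big(6\Lambda\bar\eta+H\,\mathbb I\{\phi(x_h,a_h)\notin\mathcal K_h\}\big).$$

Let $\pi^{(j)}$ follow $\pi$ through the labelling step at layer $j$ and act uniformly from $a_j$ onward. With the anchors held fixed, define
$$Y(f)=|\mathcal P|\sum_{h=1}^H\mathbb E^\pi\big[\mathbb I\{f_h=f\}(\Delta_h-b_h)\big],\qquad\mathrm{pop}(f)=\sum_{1\le h<k\le H}\mathbb E^{\pi^{(h)}}\big[\bar\tau_k(f\mid x_k)\big].$$

#### 4.1.4 `Probe` and `Distill`

`Probe` runs the policies $\pi^{(j)}$ on fresh episodes. It estimates $m_h$, $Y$ or $\mathrm{pop}$ to accuracy $\zeta$, simultaneously for the whole pool (Appendix C).

`Distill` is Policy Search by Dynamic Programming (Bagnell et al., 2003), with $\bar\pi$ as the roll-in policy. It converts a policy with memory into a greedy Markov policy (Appendix F).

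### 4.2 Challenge: Thresholding the Range Loses a Square Root

The *range* of a state is the largest difference between two of its action values under any policy. Earlier online methods ignore states whose range is below a threshold $t$, at a cost of order $Ht$. Backups of bounded functions on the remaining states are then linear only up to an error proportional to $\eta/t$. Balancing these costs gives $\sqrt\eta$. `Relay` avoids this because it never estimates or thresholds the range.

#### 4.2.1 First Key Idea: Follow Each Hypothesis Only Briefly

If an episode follows one hypothesis for $H$ steps, a poor return may refute only that hypothesis. A relay policy draws its label from a $1/C$ fraction of the pool and obeys it for at most $L$ steps. Importance weights bounded by $CA^L$ then let the same episodes test every label.

By (4), a redraw never lowers the score. The prices keep the label distribution close to uniform, and they ensure that redraws lose almost no predicted value on average.

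#### 4.2.2 Second Key Idea: Exceptional Labels Cannot Have Much at Stake

A label survives only while it ranks near the top at the states visited. If it survives beyond age $L$, the policy acts at random, and we must bound the resulting loss when the label is $f^\star$.

Consider a Markov policy that is optimal except during the $L$ layers after a checkpoint. In those layers it acts at random wherever $f^\star$ ranks near the top. Its loss, seen from the checkpoint, is a difference of two $Q$-functions and is thus within $2\eta$ of a linear function.

If $f^\star$ is unpopular, this loss is nearly zero at all anchors. It is therefore $O(\Lambda\bar\eta)$ on $\mathcal K_h$. One extrapolation pays for $L$ steps, which is the source of the factor $H/L$ in (1).

## 5 Proof Sketch of the Main Theorem

**Soundness.** A popular hypothesis is never deleted. If $f^\star$ is unpopular, its expected drop is at most $2\bar\eta$ per greedy step. The argument of Section 4.2.2 covers its random steps. Hence $Y(f^\star)\le0$, and $f^\star$ survives.

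**Progress.** The drops telescope along each episode:
$$\sum_{h=1}^H\Delta_h=V_{f_1}(x_1)-\sum_{h=1}^Hr_h+\sum_{h=2}^H\big(V_{f_h}(x_h)-V_{f_{h-1}}(x_h)\big).\tag{5}$$
The pool is optimistic, and the last sum has nearly nonnegative mean. If the suboptimality of $\pi$ exceeds the total allowance by $\eta+\varepsilon$, the average deficit is therefore $\Omega(\varepsilon)$.

Since labels are well spread, an $\Omega(\varepsilon^2/H^4)$ fraction of the pool has a large deficit. By (3), few hypotheses are popular, so a comparable fraction is deleted. This can happen only polynomially many times, because $\log|\mathcal F|=\widetilde O(dH)$.

## 6 Conclusion, Limitations, and Future Work

We determined how misspecification and the episode budget jointly limit learning under all-policy linear realizability. The trade-off is the same online as with a generative model, up to a constant in the error and a polynomial in the budget.

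The result is statistical. `Relay` enumerates an exponentially large class, and the exponent $c$ is large and unoptimized. Its sample complexity is polynomial in $A$, like that of Mhammedi (2024) and unlike that of Weisz et al. (2023). We do not settle whether error $O(\sqrt dH\eta)$ can be achieved online by an efficient algorithm, or with a sample complexity independent of $A$. The proof also uses layering, since the comparison policy changes only within a window of $L$ layers.

## Organization of the Appendix

Appendix A sets the parameters, and Appendix B proves the lemmas of Section 2. Appendices C–F analyze the components of `Relay`. Appendices G and H prove Theorems 3.1 and 3.2.

## A Choice of Parameters for `Relay`

Define, in this order,
$$\xi=\frac{\varepsilon}{60\Lambda H},\qquad\mu=\frac{\varepsilon^2}{1200H^4},\qquad K=\Big\lceil\frac{2H}\xi\Big\rceil\Big(\Big\lceil\frac{\ln|\mathcal F|}\mu\Big\rceil+1\Big),$$
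$$n_{\rm anc}=\Big\lceil\frac{20KH^2n}{\xi}\Big\rceil,\qquad\beta=\frac{\xi}{40Kn_{\rm anc}HA^L},\qquad C=\Big\lceil\frac{2H^2}{\beta\mu}\Big\rceil,$$
$$U=2HC,\qquad\gamma=\frac\xi{U^2},\qquad T=\Big\lceil\frac{16H^3}\gamma\Big\rceil,\qquad\zeta=\frac{\xi}{4\gamma TU}.$$
These numbers and their reciprocals are polynomially bounded in $A^L,n,H,1/\varepsilon$ and $\ln(4B)$. Moreover,
$$\zeta\le\frac{\xi}{128H^4C}\le\min\Big\{\frac\beta2,\ \frac\varepsilon8,\ \frac1{4H}\Big\}.$$

We may assume that the right side of (1) is less than $H$, since otherwise any policy suffices. Then $2\bar\eta\le1$. If checkpoints can occur, then $L<H$ and also $6\Lambda\bar\eta\le H+1$. Consequently,
$$|\Delta_h-b_h|\le6H.\tag{6}$$

Within a round, $p$ denotes the uniform distribution on the pool. The norm $\|\cdot\|_p$ and inner product $\langle\cdot,\cdot\rangle_p$ are those of $L^2(p)$.

## B Proofs of the Structural Results

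**Proof of Lemma 2.1.** Let $M$ be a matrix as in Definition 2.1, and let $s\ge1$ be an integer. Factor $M$ through $\mathbb R^d$ and expand the $s$-th power of each inner product into monomials. This shows that the entrywise $s$-th power of $M$ has rank at most
$$D=\binom{d+s-1}{s}\le\min\big\{d^s,\ (e(1+d/s))^s\big\}.$$

Every real square matrix $X$ satisfies $(\operatorname{tr}X)^2\le\operatorname{rank}(X)\|X\|_F^2$. Hence $n^2\le D(n+n^2\Lambda^{-2s})$. If $n\ge2d^s$, this gives $\Lambda^{2s}\le2D$.

The upper bounds follow by taking $s=1$ and $s=\lfloor\log_d(n/2)\rfloor\ge\frac14\log_dn$. In particular $\Lambda(d,n)$ is finite, and it is attained by compactness.

For the lower bound, draw $n$ independent uniform vectors from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, the probability that some pair has absolute inner product above $\sqrt{4\ln n/d}$ is at most $n(n-1)/n^2<1$. Take the Gram matrix of an outcome with no such pair. ∎

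**Proof of Lemma 2.2.** Among any $m+1$ vectors $z_1,\dots,z_{m+1}$, call $z_i$ isolated if it lies outside $\Lambda(d,n)\cdot\mathrm{aconv}\{z_j:j\ne i\}$. Strict separation gives, for each isolated $z_i$, a vector $w_i$ with $z_i^\top w_i=1$ and $|z_j^\top w_i|<1/\Lambda(d,n)$ for all $j\ne i$.

If $n$ vectors were isolated, the corresponding matrix $(z_j^\top w_i)$ would contradict the maximality of $\Lambda(d,n)$. So fewer than $n$ are isolated, and exchangeability proves the claim. ∎

## C Guarantee of `Probe`

**Lemma C.1.** Fix the pool, the relevant price lists and the anchors. Each of $m_h$, $Y$ and $\mathrm{pop}$ can be estimated to accuracy $\zeta$, uniformly over $\mathcal P$ and with probability at least $1-\delta'$, using
$$O\big(H^7C^2A^{2L}\zeta^{-2}\ln(2H|\mathcal F|/\delta')\big)$$
episodes. Estimating $m_h$ requires only the lists up to layer $h$.

**Proof.** Consider an episode of $\pi^{(j)}$. If $j=1$, put $W_1(f)=1$. Otherwise put
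$$W_j(f)=\mathbb I\{\text{a redraw occurs at layer }j\}\cdot C\tau_\alpha(f\mid x_j),$$
where $\alpha$ is the price vector picked at layer $j$. For $k\ge j$, let
$$W_{j,k}(f)=W_j(f)\prod_{i=j+1}^k\bar\tau_i(f\mid x_i)\prod_{i=j}^{\min\{k,\,j+L-1\}}\big(A\,\mathbb I\{a_i=\pi_f(x_i)\}\big).$$
This weight is observable and lies in $[0,CA^L]$.

For every bounded function $\psi$ of $(x_j,a_j,r_j,\dots,r_k,x_{k+1})$,
$$|\mathcal P|\,\mathbb E^\pi\big[\mathbb I\{f_k=f,\ j_k=j\}\,\psi\big]=\mathbb E^{\pi^{(j)}}\big[W_{j,k}(f)\,\psi\big].\tag{7}$$
Indeed, $W_j(f)/|\mathcal P|$ is the conditional probability of drawing $f$ at layer $j$. The first product is the probability of keeping it through layer $k$. The second product is the likelihood ratio of the greedy actions. All remaining actions are uniform under both policies.

To obtain $m_h(f)$, sum (7) over $j$ with $k=h$ and $\psi=1$. To obtain $Y(f)$, sum over $j\le k$ with $\psi=\Delta_k-b_k$, evaluated at label $f$ and age $k-j+1$. The popularity is already a sum of expectations under the policies $\pi^{(j)}$.

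By (6), each target is thus a sum of at most $H$ expectations of observable variables bounded by $6H^2CA^L$. Estimate each expectation to accuracy $\zeta/H$ by its empirical mean. Hoeffding's inequality and a union bound over $j$ and $f$ give the result. ∎

## D Guarantee of `SetPrices`

**Lemma D.1.** If all calls to `Probe` in a round are accurate, then for every $h\ge2$,
$$\mathbb E^\pi\big[V_{f_h}(x_h)-V_{f_{h-1}}(x_h)\big]\ge-\xi.$$
Moreover, $\|m_h\|_p\le2$ for every $h$.

**Proof.** Fix $h\ge2$. Let $D_t=m_h^{\alpha_t}-m_{h-1}$, and let $\widehat D_t$ be its estimate. Let $G_t$ be the expectation of $V_{f_h}(x_h)-V_{f_{h-1}}(x_h)$ when layer $h$ uses $\alpha_t$. By (4),
$$\langle\alpha_t,D_t\rangle_p=\mathbb E[\alpha_t(f_h)-\alpha_t(f_{h-1})]\le G_t\le H.$$

One layer increases a label's density by at most $C$, so all densities lie in $[0,HC]$. Therefore
$$\|\widehat D_t-D_t\|_\infty\le2\zeta,\qquad\|\widehat D_t\|_\infty\le U,\qquad\|\alpha_t\|_p\le\gamma TU.$$

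Write $\bar G=T^{-1}\sum_tG_t$ and $\bar D=T^{-1}\sum_t\widehat D_t$, so that $\alpha_{T+1}=\gamma T\bar D$. Expanding the updates gives
$$\|\alpha_{T+1}\|_p^2=2\gamma\sum_{t=1}^T\langle\alpha_t,\widehat D_t\rangle_p+\gamma^2\sum_{t=1}^T\|\widehat D_t\|_p^2.$$
After division by $2\gamma T$,
$$\frac{\gamma T}2\|\bar D\|_p^2\le\bar G+2\zeta\gamma TU+\frac{\gamma U^2}2=\bar G+\xi.$$

The policy picks uniformly from the list. Thus $\bar G$ is the expectation in the statement, and $m_h-m_{h-1}=T^{-1}\sum_tD_t$. The last display shows that $\bar G\ge-\xi$.

It also gives $\|\bar D\|_p^2\le2(H+1)/(16H^3)\le1/(4H^2)$. Hence $\|m_h-m_{h-1}\|_p\le1/(2H)+2\zeta\le1/H$. Since $m_1=1$, summing over layers completes the proof. ∎

## E Guarantees of the Elimination Step

### E.1 Statement of Guarantees

**Lemma E.1 (Soundness).** Fix a pool containing $f^\star$ and any price lists for which $\mathrm{pop}(f^\star)\le2\beta$. With probability at least $1-1/(20K)$ over the anchors, $Y(f^\star)\le0$.

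Call a round *successful* if its relay policy satisfies
$$J(\pi^\star)-J(\pi)\le(2H+1)\eta+6\Lambda\Big\lfloor\frac{H-1}L\Big\rfloor\eta+\varepsilon.\tag{8}$$

**Lemma E.2 (Progress).** Suppose that $f^\star\in\mathcal V$ at the start of a round, that $\widehat v$ and all estimates in the round are accurate, and that the anchors satisfy
$$H\sum_{h=1}^H\mathbb P^\pi[\phi(x_h,a_h)\notin\mathcal K_h]\le\xi.\tag{9}$$
If the round is unsuccessful, it deletes at least a fraction $\mu$ of the pool.

### E.2 Proofs

**Proof of Lemma E.1.** Write $\mathrm{gap}(x,a)=V^\star(x)-Q^\star(x,a)\in[0,H]$. For $h<H$, let $I_h=\{h+1,\dots,\min(h+L,H)\}$.

Define a Markov policy $\sigma_h$ as follows. At a state $x$ in a layer $k\in I_h$, it tosses a coin that lands heads with probability $\bar\tau_k(f^\star\mid x)$. On heads it acts uniformly. On tails, and in all other layers, it follows $\pi^\star$. For $(x,a)\in\mathcal X_h\times\mathcal A$, telescoping gives
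$$q_h(x,a):=Q^\star(x,a)-Q^{\sigma_h}(x,a)=\mathbb E^{\sigma_h}\Big[\sum_{k\in I_h}\mathrm{gap}(x_k,a_k)\ \Big|\ x_h=x,\ a_h=a\Big].\tag{10}$$
In particular, $q_h\in[0,H]$.

*Step 1: $q_h$ is small at the anchors.* Only heads contribute to (10), so
$$q_h(x,a)\le H\sum_{k\in I_h}\mathbb E^{\sigma_h}\big[\bar\tau_k(f^\star\mid x_k)\mid x_h=x,\ a_h=a\big].$$
The state $x_h$ has the same law under $\pi$ and $\pi^{(h)}$. Replacing the at most $L$ actions $a_h,\dots,a_{k-1}$ by uniform ones costs a likelihood ratio of at most $A^L$. Therefore
$$\sum_{h<H}\mathbb E^\pi[q_h(x_h,a_h)]\le HA^L\,\mathrm{pop}(f^\star)\le2HA^L\beta.$$

The functions $q_h$ do not depend on the anchors. By Markov's inequality and a union bound, the probability that $q_h(z)>\xi$ for some $h$ and some layer-$h$ anchor $z$ is at most
$$2n_{\rm anc}HA^L\beta/\xi=1/(20K).$$
Assume from now on that this does not happen.

*Step 2: extrapolation.* Let $w=\theta_h^{\pi^\star}-\theta_h^{\sigma_h}$. Assumption 2.1 gives $|q_h-\phi^\top w|\le2\eta$ throughout layer $h$. Thus $|\phi(z)^\top w|\le\xi+2\eta\le2\bar\eta$ at every layer-$h$ anchor. It follows that
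$$\phi(x,a)\in\mathcal K_h\quad\Longrightarrow\quad q_h(x,a)\le2\eta+2\Lambda\bar\eta.\tag{11}$$

*Step 3: greedy steps.* Condition on the history through $a_h$, including the policy's internal randomness. If $f_h=f^\star$ and $\ell_h\le L$, then
$$V_{f^\star}(x_h)=f^\star(x_h,a_h)\le Q^\star(x_h,a_h)+\bar\eta.$$
Also $V_{f^\star}\ge V^\star-\bar\eta$. By the Bellman equation, the conditional mean of $\Delta_h$ is at most $2\bar\eta$.

*Step 4: random steps.* Condition on the same history, now supposing that $f_h=f^\star$ and that $h$ is a checkpoint. For $k\in I_h$, let $S_k$ indicate that no redraw occurs at layers $h+1,\dots,k$.

The steps with $S_k=1$ form an interval, on which the label is $f^\star$ and the actions are uniform. Their drops telescope, leaving only two values of $V_{f^\star}$. Hence
$$\sum_{k\in I_h}S_k\Delta_k\le2\bar\eta+\sum_{k\in I_h}S_k\big(V^\star(x_k)-r_k-V^\star(x_{k+1})\big).$$
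Since $S_k$ is determined before $a_k$, the last sum has the same conditional mean as $\sum_kS_k\,\mathrm{gap}(x_k,a_k)$.

Until its first redraw, the relay policy evolves exactly as $\sigma_h$ does until its first tails. Gaps are nonnegative, so (10) bounds this conditional mean by $q_h(x_h,a_h)$. By (11), the conditional mean of $\sum_kS_k\Delta_k$ is therefore at most
$$2\bar\eta+q_h(x_h,a_h)\le6\Lambda\bar\eta+H\,\mathbb I\{\phi(x_h,a_h)\notin\mathcal K_h\}.$$
This is the checkpoint part of $b_h$.

*Step 5: summation.* Each step with label $f^\star$ and age at most $L$ is covered by Step 3. Each step with that label and a larger age is covered exactly once by Step 4, through the latest checkpoint strictly before it. Summing proves $Y(f^\star)\le0$. ∎

**Proof of Lemma E.2.** Every $f\in\mathcal P$ has $\widehat v(f)\ge\widehat v(f^\star)-\xi$. Thus
$$v(f)\ge v(f^\star)-3\xi\ge J(\pi^\star)-\eta-4\xi.$$

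Checkpoints lie in $\{L,\dots,H-1\}$ and are at least $L$ steps apart. An episode therefore has at most $\lfloor(H-1)/L\rfloor$ of them. By (9),
$$\mathbb E^\pi\sum_hb_h\le2H\bar\eta+6\Lambda\bar\eta\Big\lfloor\frac{H-1}L\Big\rfloor+\xi.$$

Take expectations in (5), and use these two bounds, Lemma D.1 and the failure of (8). This gives
$$\mathbb E_{f\sim p}[Y(f)]=\mathbb E^\pi\sum_h(\Delta_h-b_h)\ge\varepsilon-(5+3H+6\Lambda H)\xi\ge\tfrac34\varepsilon.$$

By (6), $|Y|\le6H\sum_hm_h$, so Lemma D.1 gives $\|Y\|_p\le12H^2$. Let $\mathcal D=\{f:Y(f)>\varepsilon/4\}$. The Cauchy–Schwarz inequality yields
$$\tfrac34\varepsilon\le\tfrac14\varepsilon+12H^2\sqrt{p(\mathcal D)},$$
and hence $p(\mathcal D)\ge\varepsilon^2/(576H^4)\ge2\mu$.

By (3), $\mathbb E_{f\sim p}[\mathrm{pop}(f)]\le H^2/C$. So at most a fraction $2H^2/(C\beta)\le\mu$ of the pool has $\mathrm{pop}(f)>\beta/2$. Every other member of $\mathcal D$ has $\widehat Y(f)>\varepsilon/8$ and $\widehat{\mathrm{pop}}(f)\le\beta$, and is deleted. ∎

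## F Guarantee of `Distill`

**Lemma F.1.** Given any executable policy $\bar\pi$, one can use $O(A^2H^3\xi^{-2}\ln(8H|\mathcal F|/\delta))$ episodes to find $f\in\mathcal F$ such that, with probability at least $1-\delta/4$,
$$J(\pi_f)\ge J(\bar\pi)-2H\eta-\varepsilon.$$

**Proof.** Choose the net points of $f$ in the order $h=H,\dots,1$. When layer $h$ is processed, $Q^{\pi_f}$ on that layer is already determined. Collect episodes that follow $\bar\pi$ until $x_h$, choose $a_h$ uniformly, and then follow $\pi_f$.

For a candidate net point with greedy rule $u$, the variable $A\,\mathbb I\{a_h=u(x_h)\}\sum_{k\ge h}r_k$ lies in $[0,AH]$ and has mean $\mathbb E^{\bar\pi}[Q^{\pi_f}(x_h,u(x_h))]$. Estimate all these means to accuracy $\xi$ and choose the largest estimate. Hoeffding's inequality gives the stated sample size.

By Assumption 2.1, some candidate approximates $Q^{\pi_f}$ within $\bar\eta$ on layer $h$. Its greedy rule loses at most $2\bar\eta$ at every state. The chosen rule therefore satisfies
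$$\mathbb E^{\bar\pi}\Big[\max_aQ^{\pi_f}(x_h,a)-V^{\pi_f}(x_h)\Big]\le2\bar\eta+2\xi.$$
Finally, the performance difference identity, which also holds when $\bar\pi$ has memory, gives
$$J(\bar\pi)-J(\pi_f)=\sum_h\mathbb E^{\bar\pi}\big[Q^{\pi_f}(x_h,a_h)-V^{\pi_f}(x_h)\big]\le2H\eta+4H\xi\le2H\eta+\varepsilon.\qquad∎$$

## G Analysis: Proof of Theorem 3.1

**One trial.** A trial makes $O(KHT)$ estimation calls, each with fresh episodes. Choose their confidence levels so that all of them, including the estimates $\widehat v$, are accurate with probability at least $9/10$.

In each round, condition on everything before the anchors are drawn. By Lemma 2.2, the left side of (9) has mean at most $H^2n/n_{\rm anc}$. So (9) fails with probability at most $1/(20K)$. When Lemma E.1 applies, its conclusion also fails with probability at most $1/(20K)$. With probability at least $4/5$, none of these failures occurs during the trial.

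On this event, $f^\star$ is never deleted. It can be deleted only when it is in the pool, and then there are two cases:

- If $\mathrm{pop}(f^\star)>2\beta$, then $\widehat{\mathrm{pop}}(f^\star)>\beta$.
- Otherwise, Lemma E.1 gives $\widehat Y(f^\star)\le\zeta\le\varepsilon/8$.

The values $\lfloor\widehat v(f)/\xi\rfloor$ split $\mathcal F$ into at most $\lceil2H/\xi\rceil$ groups. By Lemma E.2, an unsuccessful round multiplies the number of survivors in one nonempty group by at most $1-\mu$. A group is empty after $\lceil\mu^{-1}\ln|\mathcal F|\rceil+1$ such rounds. If all $K$ rounds were unsuccessful, every group would be empty, contradicting the survival of $f^\star$. Thus the trial stores a policy satisfying (8).

**The output.** The probability that no trial stores such a policy is at most $5^{-\ln(2/\delta)}\le\delta/2$. Carry out the final evaluation with total failure probability $\delta/4$. Selecting $\bar\pi$ then loses at most $\varepsilon$, and `Distill` loses at most $2H\eta+\varepsilon$. Adding these losses to (8) proves (1), since $4H+1\le5H$.

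**Number of episodes.** Each trial uses $Kn_{\rm anc}$ anchor episodes and $O(KHT)$ estimation calls. The claimed bound follows from Appendix A, Lemmas C.1 and F.1, and Hoeffding's inequality for $\widehat v$ and the final evaluation. ∎

## H Optimality: Proof of Theorem 3.2

In this section, $L=\lceil\log_A(4NH)\rceil$, $\Lambda=\Lambda(d,A^L+1)$ and $g=\lfloor H/(2L)\rfloor$.

### H.1 Upper Bound

Apply Theorem 3.1 with $2L$ in place of $L$, with $n=A^L+1$, and with $\varepsilon=\delta=\eta$. Since $A^L\le4NHA\le N^3$, the number of episodes is at most $N^{c'}$. The expected error is at most $H$, and it is also at most
$$5H\eta+6\Lambda g\eta+3\eta+H\eta\le9(H\eta+\Lambda g\eta).$$
This proves $\mathcal E_{\rm on}(N^{c'})\le9\,\Gamma(N)$.

### H.2 Lower Bound

We give two families of instances. In both, we score the learner by running its output for one further episode, so the argument also covers output policies with memory.

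**The term $H\eta$.** Give each layer $4NH$ states. The initial state and every next state are uniform on their layers, regardless of the action. Each state has an independently and uniformly chosen good action, which pays $\min(1,2\eta)$. All other actions pay zero.

On each layer, $Q^\pi$ is the immediate reward plus a constant. A constant feature therefore satisfies Assumption 2.1.

At each step of the final episode, the current state has never been queried with probability at least $3/4$. In that case, the policy misses the good action with probability at least $1/2$. Hence
$$\mathcal E_{\rm gen}(N)\ge\tfrac38H\min(1,2\eta).\tag{12}$$

**The term $\Lambda g\eta$.** Assume that $g\ge1$. We first construct an $A^L\times A^L$ matrix $M$ of rank at most $d-1$, with unit diagonal and off-diagonal entries at most $\min(1,2/\Lambda)$ in absolute value.

If $\Lambda\le2$, take the all-ones matrix. Otherwise, take a matrix attaining $\Lambda(d,A^L+1)$ and form the Schur complement of its last diagonal entry. This lowers the rank by one. The new diagonal entries are at least $1-\Lambda^{-2}$, and the other entries are at most $\Lambda^{-1}+\Lambda^{-2}$ in absolute value. Dividing each row by its diagonal entry leaves off-diagonal entries of absolute value at most $1/(\Lambda-1)\le\min(1,2/\Lambda)$.

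*The MDP.* Let $\Delta=\min(L,\eta\Lambda/2)$, and place $g$ blocks of $2L$ layers in series. A block begins with a deterministic $A$-ary tree, in which the first $L$ actions select one of $A^L$ corridors. Each corridor consists of $L$ states, in which actions have no effect. All corridors then lead to the root of the next block.

In each block, one independently and uniformly chosen corridor is special and pays $\Delta/L$ per step. All other rewards are zero. Any layers after the last block contain a single state.

*The features.* At a tree layer, group the state-action pairs by the sequence of actions within the block, including the current one. At a corridor layer, group them by corridor. There are at most $A^L$ groups, which we index by rows of $M$. Because all corridors merge, every Markov policy has, on a given layer,
$$Q^\pi(x,a)=u+u'\,\mathbb I\{(x,a)\text{ is in group }i^\star\}.$$
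Here $u\in[0,H]$, $u'\in[0,\Delta]$, and $i^\star$ is the group containing or leading to the special corridor.

Choose rows $i_1,\dots,i_r$ of $M$, with $r=\operatorname{rank}M\le d-1$, that span the largest $r$-dimensional volume. By Cramer's rule, row $i$ is a combination of these rows with a coefficient vector $y_i\in[-1,1]^r$. Give group $i$ the feature $(1,y_i)/\sqrt d$, and take
$$\theta=\sqrt d\,\big(u,\ u'M_{i_1,i^\star},\dots,u'M_{i_r,i^\star}\big),$$
padding both vectors with zeros.

Then $\|\phi\|_2\le1$ and $\|\theta\|_2\le dH$. On group $i$ we have $\phi^\top\theta=u+u'M_{i,i^\star}$, so the approximation error is at most $2\Delta/\Lambda\le\eta$. The features do not depend on which corridors are special.

*Hardness.* Fix a block, and compare the actual interaction with the interaction in which that block's reward is removed. The two coincide until the special corridor is queried or visited. In the modified interaction, the queries and the final episode touch at most $(N+1)H$ corridors of the block, independently of which one is special.

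The special corridor is therefore touched with probability at most $(N+1)H/A^L\le1/2$. The optimal policy earns $\Delta$ in every block, and $gL\ge H/4$. Thus
$$\mathcal E_{\rm gen}(N)\ge g\Delta/2\ge\min\{H/8,\ \Lambda g\eta/4\}.\tag{13}$$
The final bound in (13) also holds when $g=0$. Combining (12) and (13),
$$\mathcal E_{\rm gen}(N)\ge\tfrac18\max\big\{\min(H,H\eta),\ \min(H,\Lambda g\eta)\big\}\ge\Gamma(N)/16.\qquad∎$$
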